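# Optimal Rank Bounds for Complex Factorization of Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex embeddings score the facts of a relation by the real part of a unitarily diagonalizable matrix. Trouillon et al. (2017) proved that every real square matrix can be obtained in this way, and that dimension $2k$ suffices for a matrix of rank $k$ or a sign matrix of sign-rank $k$. We replace both bounds by optimal ones. Every real square matrix of rank $k$ is the real part of a normal matrix of rank at most $\lceil 3k/2\rceil$, and almost all matrices of rank $k$ and order at least $2k$ need exactly this rank. Every square sign matrix of sign-rank $k$ is the sign pattern of the real part of a normal matrix of rank at most $k+1$, and for each $k$ there is a sign matrix that needs $k+1$. The upper bounds keep the embedding matrix orthonormal, while the lower bounds hold for arbitrary embeddings. For several relations, we obtain bounds whose leading constants are again optimal.

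**Keywords:** complex embeddings, normal matrices, sign-rank, knowledge graph, low-rank factorization

## 1. Introduction

A knowledge graph records which relations hold between which pairs of entities. Factorization models predict its missing facts by fitting a low-rank score matrix to each relation. Their memory and running time grow with the embedding dimension, so it is useful to know how large a dimension a given relation requires.

If every entity has one vector as a subject and another as an object, the answer is the rank of the score matrix. When only truth values matter, it is the sign-rank. The ComplEx model instead gives each entity a single complex vector, and writes the score matrix as $\operatorname{Re}(EWE^*)$ with $W$ diagonal. Its theoretical basis is the theorem of Trouillon et al. (2017) that every real square matrix is the real part of a normal matrix. Their construction can double the rank, and later bounds for ComplEx in terms of rank inherit this factor of two (Wang et al., 2018; Badreddine et al., 2026).

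In this work we determine the exact cost of the complex representation. Table 1 lists the results.

| Object to represent | Previous bound | This paper | Worst-case lower bound |
|---|---|---|---|
| Real matrix of rank $k$ | $2k$ | $\lceil 3k/2\rceil$ | $\lceil 3k/2\rceil$ |
| Sign matrix of sign-rank $k$ | $2k$ | $k+1$ | $k+1$ |
| Real matrices of ranks $k_r$ | $2\sum_r k_r$ | $\sum_r\lceil 3k_r/2\rceil$ | $\frac32\sum_r k_r$ |
| Sign matrices of sign-ranks $k_r$ | $2\sum_r k_r$ | $\sum_r (k_r+1)$ | $\sum_r k_r$ |

*Table 1: Sufficient and necessary embedding dimensions. The last two columns are proved here. In the first two rows, the upper bounds are attained with orthonormal columns in $E$.*

The normal matrix used by Trouillon et al. has its eigenvalues on a line through the origin. Ours have their eigenvalues on a circle through the origin: they are multiples of $U-I$ with $U$ unitary. The problem then becomes that of finding a unitary matrix with a suitable imaginary part and many fixed vectors.

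Section 2 treats a single relation, first for scores and then for signs. Section 3 passes to several relations. Section 4 reviews related work, and Section 5 states what remains open.

## 2. Relations as the Real Parts of Normal Matrices of Least Rank

We first recall the model and the known bound. We then prove matching upper and lower bounds for the rank, and do the same for the sign-rank.

### 2.1 Modeling a Single Relation

Real and imaginary parts of matrices are taken entrywise. We write $A^\top$ for the transpose, $A^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. With $n$ entities, a relation has a score matrix $X\in\mathbb R^{n\times n}$, whose entry $x_{so}$ concerns the subject $s$ and the object $o$.

**Definition 1.** A *decomposition of dimension $K$* of $X\in\mathbb R^{n\times n}$ is an identity
$$X=\operatorname{Re}(EWE^*),$$
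where $E\in\mathbb C^{n\times K}$ and $W\in\mathbb C^{K\times K}$ is diagonal. It is *orthonormal* if $E^*E=I$.

The rows $e_s$ of $E$ are the entity embeddings, so that $x_{so}=\operatorname{Re}(e_s^\top W\bar e_o)$. A matrix $Z$ is normal if $ZZ^*=Z^*Z$. By the spectral theorem (Horn and Johnson, 2012), the least dimension of an orthonormal decomposition of $X$ is the least rank of a normal matrix with real part $X$.

**Theorem 1 (Trouillon et al., 2017, Theorem 2 and Corollary 2).** *Suppose $X\in\mathbb R^{n\times n}$ has rank $k$. Then $Z=X+iX^\top$ is normal, has real part $X$, and has rank at most $2k$.*

Our bounds also involve the quantity
$$d(X)=\operatorname{rank}\begin{bmatrix}X& X^\top\end{bmatrix},$$
the dimension of the sum of the column space and the row space. If $X$ has rank $k$, then $k\le d(X)\le\min(n,2k)$.

### 2.2 Decomposing Scores

#### 2.2.1 Rank Upper Bound

We need a criterion for a real orthogonal matrix to map one family of complex vectors to another.

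**Lemma 1.** *Suppose $A$ and $B$ are complex matrices of the same size, with $A^*A=B^*B$ and $A^\top A=B^\top B$. Then $OA=B$ for some real orthogonal matrix $O$.*

**Proof.** Write $A=A_1+iA_2$ and $B=B_1+iB_2$ with real matrices. The identities
$$\begin{aligned}
A^*A&=(A_1^\top A_1+A_2^\top A_2)+i(A_1^\top A_2-A_2^\top A_1),\\
A^\top A&=(A_1^\top A_1-A_2^\top A_2)+i(A_1^\top A_2+A_2^\top A_1)
\end{aligned}$$
determine all four blocks of the Gram matrix of $[A_1\ A_2]$. Hence $[A_1\ A_2]$ and $[B_1\ B_2]$ have the same Gram matrix. Sending each column of the first to the corresponding column of the second defines an isometry between their real column spaces. Extend it to an orthogonal matrix $O$. ∎

We can now state the first main result.

**Theorem 2.** *Suppose $X\in\mathbb R^{n\times n}$ has rank $k$, and let $d=d(X)$. Then there exists a normal matrix $Z\in\mathbb C^{n\times n}$ with $\operatorname{Re}(Z)=X$ and*
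$$\operatorname{rank}(Z)\le\Big\lceil\frac{d+k}{2}\Big\rceil\le\Big\lceil\frac{3k}{2}\Big\rceil .$$

**Proof.** The case $k=0$ is trivial. Let the columns of $G\in\mathbb R^{n\times d}$ be an orthonormal basis of the sum of the column and row spaces. Then $X=GX'G^\top$, where $X'=G^\top XG$ has rank $k$. If $Z'$ is normal with real part $X'$, then $GZ'G^\top$ is normal, has the same rank, and has real part $X$. We may therefore assume $n=d$. After scaling, we may also assume $\|X\|\le1$.

Take a real singular value decomposition $X=P\Sigma Q^\top$ with $P,Q\in\mathbb R^{n\times k}$. Complete these to real orthogonal matrices $[P\ P_\perp]$ and $[Q\ Q_\perp]$. The diagonal matrix $D=(I-\Sigma^2)^{1/2}+i\Sigma$ is unitary. For every real orthogonal matrix $O$ of order $n-k$, the matrix
$$U=PDQ^\top+P_\perp OQ_\perp^\top$$
is therefore unitary, and $\operatorname{Im}(U)=X$. Thus $Z=-i(U-I)$ is normal with real part $X$. It remains to choose $O$ so that $U$ fixes a large subspace.

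The space
$$N_0=\{v\in\mathbb C^n: P^\top v=DQ^\top v\}$$
has dimension at least $n-k$. Since $D$ is unitary, all $v,w\in N_0$ satisfy $v^*PP^\top w=v^*QQ^\top w$. Subtracting both sides from $v^*w$ gives
$$v^*P_\perp P_\perp^\top w=v^*Q_\perp Q_\perp^\top w. \tag{1}$$

Now consider the symmetric bilinear form
$$\beta(v,w)=v^\top(P_\perp P_\perp^\top-Q_\perp Q_\perp^\top)w$$
on $N_0$. As the field is $\mathbb C$, there is a basis $v_1,v_2,\dots$ of $N_0$ in which $\beta$ has matrix $\operatorname{diag}(1,\dots,1,0,\dots,0)$. Pair the basis vectors of the first kind as $v_1+iv_2,\ v_3+iv_4,\dots$, discarding one if their number is odd, and keep all those of the second kind. The resulting vectors span a subspace $N\subseteq N_0$ on which $\beta$ vanishes identically, and
$$\dim N\ge\lfloor (n-k)/2\rfloor .$$

Let the columns of $V$ be a basis of $N$. By (1) and the vanishing of $\beta$, Lemma 1 applies to $A=Q_\perp^\top V$ and $B=P_\perp^\top V$. With the matrix $O$ that it provides, every $v\in N$ satisfies
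$$Uv=PP^\top v+P_\perp P_\perp^\top v=v .$$
Hence $\operatorname{rank}(Z)\le d-\lfloor (d-k)/2\rfloor=\lceil (d+k)/2\rceil$. ∎

The bound is below $2k$ whenever $k\ge2$, and below $n$ whenever $k\le n-2$. For an example with $k=2$ and $n=4$, take
$$X=\begin{bmatrix}0&I_2\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}iI_2&I_2\\-iJ&iI_2\end{bmatrix}.$$
The matrix $Z-iI$ is unitary, so $Z$ is normal. Its real part is $X$, and it annihilates $(1,i,-i,1)^\top$. By contrast, $X+iX^\top$ is invertible.

#### 2.2.2 Rank Lower Bound

Orthonormality is not imposed when ComplEx is trained, so we prove the lower bound without it.

**Theorem 3.** *Suppose $X\in\mathbb R^{n\times n}$ has rank $k$. Then every decomposition of $X$ has dimension $K\ge d(X)-k/2$.*

**Proof.** Deleting the columns of $E$ whose weight in $W$ is zero only decreases $K$, so assume $W$ invertible. Expanding the real part gives $X=FMF^\top$, where
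$$F=\begin{bmatrix}\operatorname{Re}E&\operatorname{Im}E\end{bmatrix},\qquad M=\begin{bmatrix}\operatorname{Re}W&\operatorname{Im}W\\-\operatorname{Im}W&\operatorname{Re}W\end{bmatrix}.$$
The matrix $M$ has order $2K$ and determinant $|\det W|^2\neq0$. The column space of $F$ contains those of $X$ and $X^\top$, so $\operatorname{rank}(F)\ge d(X)$. Sylvester's rank inequality now yields
$$k\ge\operatorname{rank}(FM)+\operatorname{rank}(F^\top)-2K\ge 2d(X)-2K. \qquad ∎$$

**Corollary 1.** *Suppose $X\in\mathbb R^{n\times n}$ has rank $k$, and its row and column spaces meet only in zero. Then the least dimension of a decomposition of $X$ is exactly $\lceil 3k/2\rceil$, whether or not orthonormality is required.*

**Proof.** Apply Theorems 2 and 3 with $d(X)=2k$. ∎

When $n\ge2k$, the hypothesis holds for $X=LR^\top$ for almost all $L,R\in\mathbb R^{n\times k}$. So $\lceil 3k/2\rceil$ is both the worst-case and the generic dimension.

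### 2.3 Decomposing Signs

The truth values of a relation form a matrix $Y\in\{-1,1\}^{n\times n}$.

**Definition 2.** A real matrix $X$ *realizes* $Y$ if $y_{so}x_{so}>0$ for all $s,o$. The *sign-rank* of $Y$ is the least rank of a matrix that realizes it.

This is the usual definition. Trouillon et al. (2017) use a variant in which a zero score counts as positive, and we return to it in Section 2.3.3.

#### 2.3.1 Sign-Rank Upper Bound

Signs are unchanged by small perturbations and by positive scalings of rows and columns. We show that this freedom lowers the dimension from $\lceil 3k/2\rceil$ to $k+1$. The first lemma describes imaginary parts that can be obtained near a real orthogonal matrix.

**Lemma 2.** *Let $\Omega$ be a real orthogonal matrix with $\operatorname{rank}(\Omega-I)=K$, and let $\Pi_\perp$ be the orthogonal projector onto $\ker(\Omega-I)$. Suppose $S$ is real symmetric and $\Pi_\perp S\Pi_\perp=0$. Then $S\Omega$ is a limit of real parts of normal matrices of rank at most $K$.*

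**Proof.** Put $\Pi=I-\Pi_\perp$ and $S_0=\Pi S\Pi$. The range of $\Pi$ is invariant under $\Omega$, and $I-\Omega$ is invertible on it. There is thus a real matrix $C=\Pi C\Pi_\perp$ with $(I-\Omega)C=\Pi S\Pi_\perp$. Since $C\Omega^\top=C$, the symmetric matrix $G=C+C^\top$ satisfies
$$G-\Omega G\Omega^\top=\Pi S\Pi_\perp+\Pi_\perp S\Pi=S-S_0 .$$
For $\varepsilon>0$, define the unitary matrix
$$U_\varepsilon=e^{i\varepsilon G}\,\big(e^{i\varepsilon S_0}\,\Omega\big)\,e^{-i\varepsilon G}.$$
The middle factor fixes the range of $\Pi_\perp$ pointwise, so $\operatorname{rank}(U_\varepsilon-I)\le K$. Moreover,
$$U_\varepsilon=\Omega+i\varepsilon\,(G+S_0-\Omega G\Omega^\top)\,\Omega+O(\varepsilon^2)=\Omega+i\varepsilon S\Omega+O(\varepsilon^2).$$
The normal matrix $-i(U_\varepsilon-I)/\varepsilon$ therefore has real part $S\Omega+O(\varepsilon)$. ∎

The second lemma says that orthogonalizing nearly orthogonal vectors of decreasing size requires only small coefficients.

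**Lemma 3.** *Let vectors $z_1,\dots,z_k\in\mathbb R^n$ and numbers $\tau_1\ge\dots\ge\tau_k>0$ depend on a parameter $T$. Suppose that, as $T\to\infty$, the vectors $z_j/\tau_j$ converge to nonzero pairwise orthogonal limits. Then for large $T$ there are coefficients $c_{hj}$, tending to zero, such that the vectors*
$$\tilde z_j=z_j-\sum_{h<j}c_{hj}z_h$$
*are pairwise orthogonal, and $\tilde z_j/\tau_j$ has the same limit as $z_j/\tau_j$.*

**Proof.** Apply the Gram–Schmidt process, without normalization, to the vectors $z_j/\tau_j$. Write its output as $z_j/\tau_j-\sum_{h<j}c'_{hj}z_h/\tau_h$. The coefficients $c'_{hj}$ are continuous on linearly independent families and vanish on orthogonal ones, so they tend to zero. Take $c_{hj}=c'_{hj}\tau_j/\tau_h$. ∎

We now construct $S$ and $\Omega$. The idea is to enlarge rows $1,\dots,k$ and columns $0,\dots,k$ of the target by geometrically decreasing factors. Each row $j$ is then paired with column $j-1$, which makes $\Omega$ close to a signed cyclic shift of $k+1$ coordinates. The symmetry of $S$ creates an error term, and the shift makes this term negligible.

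**Proposition 1.** *Suppose $1\le k<n$ and $X\in\mathbb R^{n\times n}$ has rank at most $k$. Index its rows and columns by $0,\dots,n-1$. For every $\eta>0$ there exist a normal matrix $Z$ of rank at most $k+1$, and positive diagonal matrices $A$ and $B$ that agree outside index $0$, such that*
$$\|A^{-1}\operatorname{Re}(Z)B^{-1}-X\|<\eta .$$

**Proof.** Let $\delta_0,\dots,\delta_{n-1}$ be the coordinate vectors, and write $v(s)$ for coordinate $s$ of a vector $v$.

*Step 1: triangular factors.* Write $X=LR^\top$ with $L,R\in\mathbb R^{n\times k}$. For $1\le j\le k$, the minor of $X$ on rows $1,\dots,j$ and columns $0,\dots,j-1$ is a polynomial in $(L,R)$. It is not the zero polynomial, since it equals $1$ for $\sum_{h=1}^k\delta_h\delta_{h-1}^\top$. After an arbitrarily small perturbation of $L$ and $R$, we may assume that all these minors are nonzero. Gaussian elimination with pivots $(1,0),(2,1),\dots,(k,k-1)$ then gives
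$$X=\sum_{j=1}^k l_jr_j^\top,$$
where
$$l_j(1)=\dots=l_j(j-1)=0\ne l_j(j),\qquad r_j(0)=\dots=r_j(j-2)=0\neq r_j(j-1). \tag{2}$$
These vectors are fixed from now on.

*Step 2: scaling.* For $T>1$, define $A=\operatorname{diag}(a_s)$ and $B=\operatorname{diag}(b_s)$ by
$$a_0=1,\qquad b_0=T^{k+1},\qquad a_j=b_j=T^{k+1-j}\ \ (1\le j\le k),\qquad a_s=b_s=1\ \ (s>k).$$
Note that $b_{j-1}=Ta_j$ for $1\le j\le k$. All limits and $O(\cdot)$ estimates below refer to $T\to\infty$. By (2),
$$Al_j/a_j\to l_j(j)\,\delta_j,\qquad Br_j/b_{j-1}\to r_j(j-1)\,\delta_{j-1}. \tag{3}$$

Let $H=\operatorname{span}(\delta_0,Al_1,\dots,Al_k)$, which has dimension $k+1$ by (2). Let $\Pi$ be the orthogonal projector onto $H$, and $\Pi_\perp=I-\Pi$. By (3), $\Pi$ converges to the projector onto $\operatorname{span}(\delta_0,\dots,\delta_k)$. We claim that
$$\|\Pi_\perp B\|=O(1). \tag{4}$$
Indeed, fix $v\in\mathbb R^n$. By (2), some $l\in\operatorname{span}(l_1,\dots,l_k)$, independent of $T$, agrees with $v$ on coordinates $1,\dots,k$. The vector $Bv-Al$ vanishes on these coordinates and agrees with $v-l$ on all coordinates $s>k$. Since $Al$ and $\delta_0$ lie in $H$, we get $\|\Pi_\perp Bv\|\le\|v-l\|$. Applying this to each coordinate vector proves (4).

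*Step 3: orthogonal factors.* By (3) and (4), Lemma 3 applies to the vectors $Al_j$ with $\tau_j=a_j$, and to the vectors $\Pi Br_j$ with $\tau_j=b_{j-1}$. Applying its coefficients to the $l_j$ and the $r_j$, we obtain vectors $\tilde l_j\to l_j$ and $\tilde r_j\to r_j$ such that
$$p_j=A\tilde l_j\qquad\text{and}\qquad q_j=\Pi B\tilde r_j\qquad(1\le j\le k)$$
are two orthogonal families in $H$. The vectors $p_j/a_j$ and $q_j/b_{j-1}$ have the limits in (3). In particular,
$$\hat p_j=\frac{p_j}{\|p_j\|}\to\pm\delta_j,\qquad \hat q_j=\frac{q_j}{\|q_j\|}\to\pm\delta_{j-1},\qquad \rho_j=\frac{\|p_j\|}{\|q_j\|}=O(1/T).$$
Put $g_j=\Pi_\perp B\tilde r_j$ and $\tilde X=\sum_j\tilde l_j\tilde r_j^\top$. Then $g_j=O(1)$ by (4), $\tilde X\to X$, and
$$A\tilde XB=\sum_{j=1}^k p_j(q_j+g_j)^\top. \tag{5}$$

*Step 4: the orthogonal matrix.* For large $T$, let $\hat p_0$ and $\hat q_0$ be the normalizations of
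$$\Big(\Pi-\sum_{j=1}^k\hat p_j\hat p_j^\top\Big)\delta_0\qquad\text{and}\qquad\Big(\Pi-\sum_{j=1}^k\hat q_j\hat q_j^\top\Big)\delta_k .$$
They converge to $\delta_0$ and $\delta_k$, and they complete the two families to orthonormal bases of $H$. For $\sigma\in\{-1,1\}$, the matrix
$$\Omega=\Pi_\perp+\sigma\,\hat p_0\hat q_0^\top+\sum_{j=1}^k\hat p_j\hat q_j^\top$$
is thus real orthogonal and fixes $H^\perp$ pointwise.

Its limit $\Omega_\infty$ sends $\delta_{j-1}$ to $\pm\delta_j$ for $1\le j\le k$, and $\delta_k$ to $\sigma\delta_0$. Choose $\sigma$ so that the product of these $k+1$ signs is $-1$. Then $\Omega_\infty^{k+1}=-I$ on $\operatorname{span}(\delta_0,\dots,\delta_k)$, so $\operatorname{rank}(\Omega_\infty-I)=k+1$. For large $T$ it follows that $\operatorname{rank}(\Omega-I)\ge k+1$, and hence $\ker(\Omega-I)=H^\perp$.

*Step 5: the symmetric matrix.* Define
$$S=\sum_{j=1}^k\big(\rho_j^{-1}p_jp_j^\top+p_jg_j^\top+g_jp_j^\top\big).$$
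This matrix is symmetric, and $\Pi_\perp S\Pi_\perp=0$ because $p_j\in H$. From $\Omega^\top p_j=\rho_jq_j$, $\Omega^\top g_j=g_j$ and (5), we get
$$S\Omega=A\tilde XB+\sum_{j=1}^k\rho_j\,g_jq_j^\top .$$
Substituting $q_j=B\tilde r_j-g_j$ gives
$$A^{-1}S\Omega B^{-1}=\tilde X+\sum_{j=1}^k\rho_j\,(A^{-1}g_j)(\tilde r_j-B^{-1}g_j)^\top .$$
Since $\|A^{-1}\|,\|B^{-1}\|\le1$, the last sum is $O(1/T)$. Hence $A^{-1}S\Omega B^{-1}\to X$.

Fix a large $T$ for which the distance to $X$ is less than $\eta$. By Lemma 2, $S\Omega$ is a limit of real parts of normal matrices of rank at most $k+1$. Any sufficiently close one provides $Z$. ∎

The second main result follows.

**Theorem 4.** *Suppose $Y\in\{-1,1\}^{n\times n}$ has sign-rank $k$. Then there exists a normal matrix $Z\in\mathbb C^{n\times n}$ of rank at most $k+1$ whose real part realizes $Y$.*

**Proof.** Let $X$ have rank $k$ and realize $Y$. If $k=n$, use Theorem 1. Otherwise apply Proposition 1 with $\eta=\min_{s,o}|x_{so}|$. Then $A^{-1}\operatorname{Re}(Z)B^{-1}$ realizes $Y$, and so does $\operatorname{Re}(Z)$, because $A$ and $B$ are positive diagonal matrices. ∎

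For example, a relation given by a permutation of the entities has sign-rank at most $3$. Trouillon et al. (2017) deduce that the relation `marriedTo` can be expressed in dimension $6$. Theorem 4 gives dimension $4$ for every permutation.

Without orthonormality, the scalings can be absorbed into the embeddings.

**Corollary 2.** *Suppose $X\in\mathbb R^{n\times n}$ has rank $k\ge1$. Then $X$ is a limit of matrices that have a decomposition of dimension $k+1$.*

**Proof.** Add to $X$ a zero row and a zero column, both with index $0$, and apply Proposition 1. Write $Z=EWE^*$ with $k+1$ columns in $E$. Let $E_1$ be $A^{-1}E$ with row $0$ removed. As $A$ and $B$ agree on the remaining indices, $\operatorname{Re}(E_1WE_1^*)$ is the corresponding submatrix of $A^{-1}\operatorname{Re}(Z)B^{-1}$. It is therefore within $\eta$ of $X$. ∎

#### 2.3.2 Sign-Rank Lower Bound

We now show that the extra dimension cannot be removed. We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): a continuous odd map from the unit sphere of $\mathbb R^a$ to $\mathbb R^b$ has a zero if $b<a$.

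It implies that a continuous odd map from the unit sphere to itself is surjective. Indeed, if the map missed $z$ it would also miss $-z$, and projecting onto $z^\perp$ would give an odd map with no zero.

**Theorem 5.** *For every $k\ge1$ there exists a square sign matrix $Y$ of sign-rank $k$ such that every decomposition of a matrix realizing $Y$ has dimension at least $k+1$.*

**Proof.** Choose a finite set $\mathcal P=-\mathcal P$ of unit vectors in $\mathbb R^k$, no two of them orthogonal, such that every nonzero vector makes an angle less than $\pi/4$ with some element of $\mathcal P$. A small generic perturbation of a fine symmetric net, moving opposite points together, has these properties. The entities are the pairs $(p,q)\in\mathcal P\times\mathcal P$, and
$$y_{(p,q),(p',q')}=\operatorname{sign}(p^\top q').$$
The sign-rank of $Y$ is at most $k$. Once the lower bound is proved, Theorem 4 shows that it is exactly $k$.

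Suppose that $\operatorname{Re}(EWE^*)$ realizes $Y$ in dimension at most $k$. Adding zero columns, we may take the dimension to be $k$. Consider the real-bilinear form $\phi(x,y)=\operatorname{Re}(x^\top W\bar y)$ on $\mathbb C^k$, where $W=\operatorname{diag}(w_j)$. Let $\Theta$ be the diagonal unitary matrix with entries $w_j/\bar w_j$, or $1$ where $w_j=0$. Then
$$\phi(x,y)=\phi(y,\Theta x). \tag{6}$$

Set $f_{p,q}=e_{(p,q)}-e_{(-p,-q)}$, so that $f_{-p,-q}=-f_{p,q}$. The four terms in the expansion of $\phi(f_{p,q},f_{p',q'})$ all have the sign of $p^\top q'$. Therefore
$$(p^\top q')\,\phi(f_{p,q},f_{p',q'})>0. \tag{7}$$
Define
$$\begin{aligned}
\mathcal S&=\bigcup_{a\in\mathcal P}\{x\in\mathbb C^k:\ \phi(x,f_{p,a})>0\text{ for all }p\in\mathcal P\},\\
\mathcal O&=\bigcup_{b\in\mathcal P}\{x\in\mathbb C^k:\ \phi(f_{b,q},x)>0\text{ for all }q\in\mathcal P\}.
\end{aligned}$$
These sets are open, are invariant under positive scaling, and do not contain $0$. We establish three further properties.

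*(i) $\mathcal S\cap\mathcal O$ is not empty.* By (7), it contains every $f_{a,b}$.

*(ii) $\Theta\mathcal S$ and $\mathcal O$ are disjoint.* Suppose $x\in\mathcal S$ with witness $a$, and $\Theta x\in\mathcal O$ with witness $b$. Then (6) gives the contradiction
$$0<\phi(f_{b,-a},\Theta x)=\phi(x,f_{b,-a})=-\phi(x,f_{-b,a})<0 .$$

*(iii) $\mathcal S\cup\mathcal O$ contains the unit sphere of $\mathbb C^k$.* For a unit vector $(u,v)\in\mathbb R^k\times\mathbb R^k$, let $M=\max(\|u\|,\|v\|)$. With $t_+=\max(t,0)$, put
$$\alpha_p=\Big(p^\top u-\frac{\|u\|}{\sqrt2}\Big)_++M-\|u\|,\qquad \beta_q=\Big(q^\top v-\frac{\|v\|}{\sqrt2}\Big)_++M-\|v\|,$$
and
$$\Phi(u,v)=\sum_{p,q\in\mathcal P}\alpha_p\beta_q\,f_{p,q}.$$
The map $\Phi$ is continuous. It is odd, because negating $(u,v)$ exchanges $\alpha_p$ with $\alpha_{-p}$ and $\beta_q$ with $\beta_{-q}$. All weights are nonnegative. Some $\alpha_p$ is positive, by the choice of $\mathcal P$ if $u\neq0$ and because $M>0$ if $u=0$. Likewise some $\beta_q$ is positive.

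Suppose $M=\|u\|$. Every $p$ with $\alpha_p>0$ then makes an angle less than $\pi/4$ with $u$, so any two such vectors have a positive inner product. Take one of them as the witness $a$. By (7), $\Phi(u,v)\in\mathcal S$. If $M=\|v\|$, the same argument gives $\Phi(u,v)\in\mathcal O$.

Thus $\Phi/\|\Phi\|$ is a continuous odd map between two spheres of dimension $2k-1$, with image in $\mathcal S\cup\mathcal O$. It is surjective, which proves (iii).

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb C^k$. By (i), (iii) and openness,
$$\mu(\mathcal S)+\mu(\mathcal O)=1+\mu(\mathcal S\cap\mathcal O)>1 .$$
But $\Theta$ is unitary, so (ii) gives $\mu(\mathcal S)+\mu(\mathcal O)=\mu(\Theta\mathcal S)+\mu(\mathcal O)\le1$. This is a contradiction. ∎

#### 2.3.3 Discussion of the Bounds

For $k\ge3$ we have $k+1<\lceil 3k/2\rceil$. Corollaries 1 and 2 then show that a generic matrix of rank $k$ and order at least $2k$ has no best approximation of dimension $k+1$: the error can be made arbitrarily small, but not zero.

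Consider next the convention of Trouillon et al. (2017), under which a zero score counts as positive, and suppose $Y$ has sign-rank $k$ in that sense. Adding a small positive constant to all scores shows that its usual sign-rank is at most $k+1$. Theorems 2 and 4 therefore replace the bound $2k$ of their Corollary 3 by
$$\min\big(k+2,\ \lceil 3k/2\rceil\big).$$

Theorem 5 also holds under this convention. Inequality (7) stays strict, since two of its four terms come from negative scores. The matrix $Y$ of that theorem still has sign-rank $k$, since subtracting from each column of scores the column of the opposite entity removes all zeros, keeps the signs, and does not increase the rank. Under this convention our bound is thus exact for $k\le2$, and within one of optimal for $k\ge3$.

**This section established three facts:**

1. Reproducing scores of rank $k$ takes dimension $\lceil 3k/2\rceil$, both generically and in the worst case, once $n\ge 2k$.
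2. Reproducing truth values of sign-rank $k$ takes dimension $k+1$ in the worst case.
3. Requiring orthonormal columns changes neither number.

## 3. Bounds for Multi-Relational Data

With $m$ relations, the entity embeddings are shared. A *joint decomposition of dimension $K$* of $X_1,\dots,X_m\in\mathbb R^{n\times n}$ consists of $E\in\mathbb C^{n\times K}$ and diagonal matrices $W_r$ with $X_r=\operatorname{Re}(EW_rE^*)$ for all $r$. No orthonormality is required.

Trouillon et al. (2017, Theorem 4) observed that separate decompositions can be concatenated. One places their embedding matrices side by side and pads each diagonal matrix with zeros. Applied to the results of Section 2, this gives optimal leading constants.

### 3.1 Score Tensors

**Theorem 6.** *Suppose $X_1,\dots,X_m\in\mathbb R^{n\times n}$ have ranks $k_1,\dots,k_m$. Then they have a joint decomposition of dimension $\sum_r\min(n,\lceil 3k_r/2\rceil)$. If the sum of their $2m$ row and column spaces is direct, every joint decomposition has dimension at least $\frac32\sum_rk_r$.*

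**Proof.** For the first claim, concatenate the decompositions of Theorem 2. For the second, write $X_r=L_rR_r^\top$ with $k_r$ columns in each factor, and let $\kappa=\sum_rk_r$. By hypothesis, the $2\kappa$ columns of all these factors are independent. Hence
$$X=\sum_rX_r=[L_1\cdots L_m]\,[R_1\cdots R_m]^\top$$
has rank $\kappa$, and $d(X)=2\kappa$. A joint decomposition gives $X=\operatorname{Re}\big(E(\sum_rW_r)E^*\big)$, so Theorem 3 applies. ∎

When all ranks are even and the sum is direct, the two bounds coincide.

### 3.2 Sign Tensors

**Theorem 7.** *Suppose $Y_1,\dots,Y_m\in\{-1,1\}^{n\times n}$ have sign-ranks $k_1,\dots,k_m$. Then they are realized by matrices that have a joint decomposition of dimension $\sum_r(k_r+1)$. Conversely, for all positive integers $k_1,\dots,k_m$, there exist sign matrices of a common order with these sign-ranks that require dimension at least $\sum_rk_r$.*

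**Proof.** For the first claim, concatenate the decompositions of Theorem 4.

For the second, choose $\mathcal P_r\subset\mathbb R^{k_r}$ as in Theorem 5. The entities are the tuples $s=(p_1,q_1,\dots,p_m,q_m)$ with $p_r,q_r\in\mathcal P_r$, and the $(s,s')$ entry of $Y_r$ is $\operatorname{sign}(p_r^\top q'_r)$. Each $Y_r$ arises from the matrix of Theorem 5 by repeating entities, so it has sign-rank $k_r$.

Take a joint decomposition of dimension $K$ that realizes these matrices. Put $\phi_r(x,y)=\operatorname{Re}(x^\top W_r\bar y)$ and $f_s=e_s-e_{-s}$. As in (7), $\phi_r(f_s,f_{s'})$ is nonzero and has the sign of $p_r^\top q_r'$.

Let $\kappa=\sum_rk_r$. For a unit vector $z=(u_1,v_1,\dots,u_m,v_m)\in\mathbb R^{2\kappa}$, let $M$ be the largest norm of its $2m$ blocks. With this value of $M$, define weights $\alpha^{(r)}_p$ and $\beta^{(r)}_q$ from $u_r$ and $v_r$ by the formulas in the proof of Theorem 5. Each of the $2m$ families of weights is nonnegative and not identically zero. The map
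$$\Phi(z)=\sum_s\Big(\prod_{r=1}^m\alpha^{(r)}_{p_r}\beta^{(r)}_{q_r}\Big)f_s\in\mathbb C^K$$
is continuous and odd.

If $M=\|u_r\|$, pick $a$ with $\alpha_a^{(r)}>0$ and an entity $s'$ with $q'_r=a$. Then $\phi_r(\Phi(z),f_{s'})>0$. If $M=\|v_r\|$, pick $b$ with $\beta_b^{(r)}>0$ and an entity $s'$ with $p_r'=b$. Then $\phi_r(f_{s'},\Phi(z))>0$. So $\Phi$ has no zero, and the Borsuk–Ulam theorem gives $2K\ge2\kappa$. ∎

Link prediction is often evaluated by ranking. The *rounding rank* of a relation is the least rank of a real matrix whose entries are at least $1/2$ on true facts and below $1/2$ on false ones. Wang et al. (2018, Theorem 12) showed that twice the sum of the rounding ranks is a sufficient dimension for ranking true facts above false ones. The factor of two is unnecessary here as well.

**Corollary 3.** *Suppose $m$ nonempty relations have rounding ranks $k_1,\dots,k_m$. Then there is a joint decomposition of dimension $\sum_r(k_r+1)$ in which, for each relation, every true fact scores higher than every false fact.*

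**Proof.** Matrices attaining the rounding ranks satisfy the required strict inequalities. So do sufficiently close approximations of them, which Corollary 2 provides in dimensions $k_r+1$. Concatenate these. ∎

## 4. Related Work

We first discuss work on matrices, and then work on the expressiveness of embedding models.

### 4.1 Complex Matrices and Sign-Rank

The existence theorem and the two bounds $2k$ are due to Trouillon et al. (2016, 2017). They also gave a sign matrix of sign-rank one that needs dimension two, which is the case $k=1$ of Theorem 5. If the complex matrix is unrestricted, the least rank with a prescribed real part of rank $k$ is $\lceil k/2\rceil$, as stated by Tian (2000, Theorem 29.6). By Corollary 1, requiring normality generically adds exactly $k$ to this rank.

The matrix $(I-\Sigma^2)^{1/2}+i\Sigma$ in Theorem 2 comes from the classical way of writing a contraction as the mean of two unitary matrices. The rank reduction comes from the choice of the real orthogonal block on the kernel.

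Odd maps and the Borsuk–Ulam theorem are known tools for bounding dimensions from below. Frick et al. (2026) develop them systematically for the sign-rank. The lower bound of Theorem 7 and step (iii) of Theorem 5 are arguments of this kind. The last dimension in Theorem 5 comes from the additional volume argument, which uses the unitary symmetry (6).

The gap between exact and approximate dimension in Section 2.3.3 parallels the gap between the rank and the border rank of tensors (de Silva and Lim, 2008).

### 4.2 Expressiveness of Knowledge Graph Embeddings

Several works give dimensions at which a model can represent all knowledge graphs of a given size (Wang et al., 2018; Kazemi and Poole, 2018; Balažević et al., 2019). Our question is different, since our bounds depend on the complexity of the relations and not on the number of entities.

The closest result of this second type is the rounding-rank bound of Wang et al. (2018), whose proof uses Theorem 1. Badreddine et al. (2026) prove sign-rank lower bounds for all models with a linear output layer. They cite the bound of Wang et al. as the lowest sufficient one they know for bilinear models, and leave open where the true dimension lies between the two. Theorems 4 and 5 settle the worst case of this question for sign reconstruction of one relation by ComplEx.

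## 5. Discussion and Future Work

The construction of Theorem 2 is well scaled. Undoing the normalization in its proof gives $\|Z\|\le2\|X\|$. The construction of Theorem 4 is not, since it uses scaling factors as large as $T^{k+1}$ and gives no useful margin. We do not claim that regularized gradient descent finds such embeddings. The least dimension that preserves a prescribed margin is a natural next question.

Some gaps remain in the bounds themselves. Theorems 2 and 3 need not match when the row and column spaces intersect. The two bounds of Theorem 7 differ by $m$. Finally, when zero scores count as positive and $k\ge3$, we have not decided between $k+1$ and $k+2$.

## 6. Conclusion

We determined the worst-case rank of a normal matrix whose real part represents a given relation. It is $\lceil 3k/2\rceil$ for scores of rank $k$, and $k+1$ for truth values of sign-rank $k$, in place of $2k$ in both cases. For classifying the facts of a relation, one complex vector per entity therefore needs at most two more real coordinates than a pair of independent subject and object vectors.
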